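# Optimal Estimation of the High-Dimensional Efficient Frontier without Fourth Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many moments are needed for inference on the mean-variance efficient frontier when the dimension $p$ and the sample size $n$ satisfy $p/n\to c\in(0,1)$. Returns are driven by independent factors with $\alpha\in(2,4]$ moments, which may be skewed and differently distributed. If the frontier portfolios are spread over at least $k$ factors, the minimax rate for each of the three frontier parameters is shown to be $n^{-1/2}+(nk)^{2/\alpha-1}$. It is attained by an explicit estimator that weights observations through their leverages and has no tuning parameter. For diversified frontiers, this estimator has the limit law known from Gaussian returns as soon as $\alpha>8/3$, and no estimator can improve this threshold. For the usual consistent estimator the threshold is $3$. We compute its bias, which accounts for the displaced histograms that Bodnar, Hautsch, Okhrin and Parolya observed under the $t_3$-distribution.

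## 1 Introduction

Consider $p$ assets with mean vector $\mu$ and covariance matrix $\Sigma$. The efficient frontier of Markowitz (1952) and Merton (1972) is the upper branch of the parabola $(r-R)^2=s(\sigma^2-V)$, where

$$R=\frac{\mathbf 1'\Sigma^{-1}\mu}{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad V=\frac1{\mathbf 1'\Sigma^{-1}\mathbf 1},\qquad s=(\mu-R\mathbf 1)'\Sigma^{-1}(\mu-R\mathbf 1).\tag{1.1}$$

Here $R$ and $V$ are the expected return and the variance of the global minimum variance (GMV) portfolio, and $s$ is the slope parameter.

Let $\hat R,\hat V,\hat s$ be the sample versions of (1.1). For $p/n\to c\in(0,1)$, Bodnar et al. (2024) study

$$\hat R_c=\hat R,\qquad \hat V_c=\frac{\hat V}{1-p/n},\qquad \hat s_c=(1-p/n)\hat s-p/n,\tag{1.2}$$

where we have included in $\hat s_c$ the additive centering of their Theorem 2.2. They prove consistency under $4+\varepsilon$ moments and asymptotic normality for Gaussian returns. They also simulate $t_3$-distributed entries. The normal approximation for $\hat R_c$ survives, but the histogram of $\hat V_c$ moves to the left and that of $\hat s_c$ to the right. Is this a finite-sample effect, a defect of (1.2), or a limitation of every estimator?

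Existing results do not decide the matter. The central limit theorems of Bai, Miao and Pan (2007) and Pan and Zhou (2011) for quadratic forms need four moments. With fewer moments, Benaych-Georges and Maltsev (2016) and Malysheva (2023) describe the fluctuations of traces of resolvents, and Heiny and Parolya (2024) treat the log-determinant of sample correlation matrices for tail index above three. The closest result is due to Li, Pan and Zhou (2026), who prove asymptotic normality of Hotelling's statistic for i.i.d. entries with $t^{5/2}P(|x|>t)\to0$. They take $\mu=0$, in which case the statistic does not depend on $\Sigma$ and no scale has to be estimated.

Corrections of the inverse sample covariance matrix have been studied in other settings. El Karoui (2010) corrects Markowitz risk estimates for elliptical returns. Dereziński et al. (2021) bound the inversion bias of random sketches, and Niu et al. (2025) reduce it by leverage-dependent weights when rows are sampled from a known matrix. Hong, Li and Pan (2026) obtain consistency for $p>n$ under fourth moments.

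We show that the displacement is a defect of (1.2) which persists in the limit. We construct an estimator that removes it, and we prove that this estimator has the optimal rate for every $\alpha\in(2,4]$ and every degree of diversification. For fully diversified frontiers the worst-case rates are as follows.

| Moments | Estimator (1.2) | New estimator and lower bound |
|---|---|---|
| $2<\alpha<8/3$ | $n^{1-\alpha/2}$ | $n^{4/\alpha-2}$ |
| $8/3\le\alpha<3$ | $n^{1-\alpha/2}$ | $n^{-1/2}$ |
| $3\le\alpha\le4$ | $n^{-1/2}$ | $n^{-1/2}$ |

Section 2 introduces the estimator and states its optimality, and Section 2.1 gives its limit law. Section 3 derives the bias of (1.2). Section 4 concludes. All proofs are collected in the appendix (Section 5).

## 2 Optimal estimation of the efficient frontier under heavy tails

We observe $y_j=\mu+Ax_j$, $j=1,\dots,n$, where $AA'=\Sigma$. All parameters and distributions are unknown and may depend on $n$. Put

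$$u=\sqrt V\,A^{-1}\mathbf 1,\qquad v=\frac{A^{-1}(\mu-R\mathbf 1)}{\sqrt{1+s}}.$$

Then $\|u\|=1$, $\|v\|^2=s/(1+s)$ and $u'v=0$. The GMV portfolio has return $R+\sqrt V\,u'x_j$, and the factor exposures of every frontier portfolio are combinations of $u$ and $v$. We assume the following.

**(A1)** $A$ is a nonrandom invertible $p\times p$ matrix, and $p/n\to c\in(0,1)$.

**(A2)** The vectors $x_j$ are i.i.d. Their coordinates are independent, with mean zero, variance one and $E|x_{ij}|^\alpha\le M$. Here $\alpha\in(2,4]$ and $M\ge4$ are fixed.

**(A3)** For an integer $k=k_n\in[1,p/2]$, both $\sum_i|u_i|^\alpha$ and $\sum_i|v_i|^\alpha$ are at most $k^{1-\alpha/2}$.

Assumption (A3) is no restriction when $k=1$. It holds with $k\asymp p$ when all exposures $u_i,v_i$ are $O(p^{-1/2})$. Nothing is assumed about the spectrum of $\Sigma$ or the sizes of $R,V,s$. We write $\mathcal P_n$ for this class of models. Our upper bounds and limit laws hold along every sequence of models from $\mathcal P_n$, and hence uniformly.

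Let $\bar y$ be the sample mean and $S$ the sample covariance matrix with divisor $n$. The leverages

$$h_j=\tfrac1n\{1+(y_j-\bar y)'S^{-1}(y_j-\bar y)\}$$

have average $c_n=(p+1)/n$. Define

$$\pi_j=\frac1n\sum_{l=1}^n\frac1{1-h_l}-\frac{c_n}{1-c_n}-\frac{h_j-c_n}{(1-h_j)^2},\qquad f_j=\begin{pmatrix}1-\bar y'S^{-1}(y_j-\bar y)\\ \mathbf 1'S^{-1}(y_j-\bar y)\end{pmatrix}.$$

The proposed estimators are

$$\tilde R=-\frac{\Theta_{12}}{\Theta_{22}},\quad \tilde V=\frac1{\Theta_{22}},\quad \tilde s=\Theta_{11}-\frac{\Theta_{12}^2}{\Theta_{22}}-1,\quad\text{where }\ \Theta=\frac{1-c_n}{n}\sum_{j=1}^n\pi_jf_jf_j'.\tag{2.1}$$

They may be defined arbitrarily when an inverse does not exist. Replacing every $\pi_j$ by one gives (1.2), with $c_n$ in place of $p/n$.

We measure the error of an estimator $(\check R,\check V,\check s)$ by

$$\check e=\Big(\frac{\check R-R}{\sqrt{V(1+s)}},\ \frac{\check V}{V}-1,\ \frac{\check s-s}{1+s}\Big)',$$

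and write $\tilde e$ and $\hat e$ for the errors of (2.1) and (1.2). Set

$$\omega=(nk)^{2/\alpha-1},\qquad \rho=n^{-1/2}+\omega.$$

**Theorem 2.1.** *Assume (A1)–(A3).*

*a) It holds that $\tilde e=O_P(\rho)$.*

*b) There is $c_0>0$ such that, for all large $n$, every estimator and each $l\in\{1,2,3\}$,*
$$\sup_{\mathcal P_n}P(|\check e_l|\ge c_0\rho)\ge1/4.$$
*This remains true if the set of frontier portfolios is revealed to the statistician.*

Thus not knowing the $p$-dimensional portfolios costs nothing in the rate. The estimator (2.1) uses neither $\alpha$ nor $k$. The rate is $n^{-1/2}$ exactly when $k\gtrsim n^{(4-\alpha)/(2\alpha-4)}$. This requires four moments for bounded $k$, but only $8/3$ moments for $k\asymp p$.

### 2.1 Asymptotic normality

**Theorem 2.2.** *Assume (A1)–(A3).*

*a) If $\sqrt n\,\omega\to0$, then $\sqrt n\,\Xi^{-1/2}\tilde e\xrightarrow{d}\mathcal N(0,I_3)$, where*
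$$\Xi=\operatorname{diag}\Big(\frac1{1-c},\ \frac2{1-c},\ \frac2{1-c}-\frac2{(1+s)^2}\Big).$$

*b) If $\sqrt n\,\omega\not\to0$, there is no estimator $\check V$ for which $\sqrt n(\check V/V-1)$ converges to one nondegenerate centered normal law along all sequences from $\mathcal P_n$.*

After the normalization of $\tilde e$ is undone, $\Xi$ gives exactly the variances that Bodnar et al. (2024, Theorem 2.2) obtain for Gaussian returns. The correction therefore costs nothing asymptotically in that case. By Slutsky's lemma, if $\sqrt n\,\omega\to0$ and $z$ is the appropriate normal quantile, the intervals

$$\tilde R\pm z\sqrt{\frac{\tilde V(1+\tilde s)}{n-p}},\qquad \tilde V\pm z\tilde V\sqrt{\frac2{n-p}},\qquad \tilde s\pm z\sqrt{\frac{2(1+\tilde s)^2}{n-p}-\frac2n}$$

have asymptotically exact coverage. For $k\asymp p$ the condition reads $\alpha>8/3$.

## 3 Performance of the uncorrected estimator

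The bias of (1.2) is governed by the truncated moments

$$\nu_i=E\frac{x_{i1}^4}{n+x_{i1}^2},\qquad \gamma_i=E\frac{x_{i1}^3}{n+x_{i1}^2}.$$

**Theorem 3.1.** *Under (A1)–(A3),*

$$\hat e=\tilde e+\begin{pmatrix}\sum_i\nu_iu_iv_i-\gamma'u/\sqrt{1+s}\\ -\sum_i\nu_iu_i^2\\ \sum_i\nu_iv_i^2-2\gamma'v/\sqrt{1+s}\end{pmatrix}+O_P(\sqrt{\omega\rho})+o_P(\rho).$$

**Corollary 3.1.** *Assume (A1)–(A3).*

*a) It holds that $\hat e=O_P(\rho+n^{1-\alpha/2})$, and this order is attained in $\mathcal P_n$. In particular, (1.2) is rate-suboptimal if $\alpha<3$ and $k/n^{\alpha/2-1}\to\infty$.*

*b) Let $\sqrt n\,\omega\to0$, and let all $x_{ij}$ have the law of a fixed variable $x$. Then $\sqrt n(\hat V_c/V-1)\xrightarrow{d}\mathcal N(0,2/(1-c))$ if and only if $t^3P(|x|>t)\to0$. If $t^3P(|x|>t)\to K<\infty$, the limit is $\mathcal N(-3\pi K/2,\,2/(1-c))$.*

*c) For standardized $t_3$ entries, $\alpha\in(8/3,3)$ and $k\asymp p$,*
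$$\Xi^{-1/2}\Big\{\sqrt n\,\hat e-\big(0,\,-2,\,\tfrac{2s}{1+s}\big)'\Big\}\xrightarrow{d}\mathcal N(0,I_3).$$

The $t_3$-distribution is therefore exactly the critical case. The vector $\sqrt n(\hat R_c-R,\hat V_c-V,\hat s_c-s)$ is asymptotically centered at $(0,-2V,2s)$, whatever the value of $c$. These are the three directions reported by Bodnar et al. (2024). At $c=1/2$, the nominal 95% interval for $V$ based on $\hat V_c$ has limiting coverage of about 83%.

Skewness can cause a bias of order $n^{-1/2}$ even for bounded factors. In that case $\gamma_i$ is of order $1/n$, while $\sum_iu_i$ can be of order $\sqrt p$. The estimator (2.1) removes this bias as well.

## 4 Conclusions

Diversification over independent factors lowers the number of moments needed for root-$n$ estimation of the efficient frontier from $4$ to $8/3$. The usual correction, which depends only on $p/n$, captures this gain down to three moments. A correction by leverages captures all of it.

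The results are asymptotic, and we have not examined finite-sample behavior. Independence across factors and over time is used throughout, so elliptical and GARCH returns are not covered.

## 5 Appendix

Put $\beta=\alpha/2$, $\eta=n^{1/\beta-1}$, $\kappa=\eta^\beta=n^{1-\beta}$, $\bar\kappa=\kappa+n^{-1/2}$, $\delta=k^{1-\beta}$ and $g=1/(1-c_n)$. Then $1+c_ng=g$ and

$$\kappa\le\delta,\qquad \eta^2\le\omega=\eta\delta^{1/\beta},\qquad \max(\bar\kappa,\rho)\le2\eta,\qquad \bar\kappa\eta\log n=o(\rho).\tag{5.1}$$

We write $X\approx Y$ if $E|X-Y|\le C\sqrt{\omega\rho}+o(\rho)$. This error is always $O(\rho)$, and it is $o(n^{-1/2})$ if $\sqrt n\,\omega\to0$. The positive constants $C,c_0$ may change from line to line.

As in Pav (2013), we append a constant to the data. Let $z_j=(1,x_j')'$, with coordinates $0,\dots,p$, and let $Z=(z_1,\dots,z_n)$ and $G=(ZZ'/n)^{-1}$. Let $G_j$ be this inverse with $z_j$ deleted, and let $E_j$ integrate over $z_j$ only. Block inversion gives $h_j=z_j'Gz_j/n$. With $q_j=z_j'G_jz_j/n$, the Sherman–Morrison formula gives

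$$1-h_j=\frac1{1+q_j},\qquad Gz_j=(1-h_j)G_jz_j,\qquad G=G_j-\frac{1-h_j}nG_jz_jz_j'G_j.\tag{5.2}$$

Put $\theta_j=c_n-h_j=(1+q_j)^{-1}-g^{-1}$. The letters $a,b$ denote nonrandom vectors of bounded norm, and $|a|_\alpha^\alpha=\sum_{i\ge1}|a_i|^\alpha$.

Let $J$ have entries $J_{ii}=\nu_i$ and $J_{0i}=J_{i0}=\gamma_i$ for $i\ge1$, and zeros elsewhere. By (A2),

$$E\,x_{ij}^2\min(x_{ij}^2/n,1)\le C\kappa,\qquad E|x_{ij}|\min(x_{ij}^2/n,1)\le C\bar\kappa/\sqrt n.\tag{5.3}$$

In particular, $\|J\|\le C\bar\kappa$.

For martingale differences, Burkholder's inequality gives $E|\sum d_j|^\beta\le C\sum E|d_j|^\beta$ and $\|\sum d_j\|_{L^\alpha}^2\le C\sum\|d_j\|_{L^\alpha}^2$. For a column $z$ and a nonrandom matrix $K$, write

$$z'Kz=\operatorname{tr}K+F(K)+D(K),\qquad F(K)=\sum_{i\ne l}K_{il}z_iz_l,\quad D(K)=\sum_{i\ge1}K_{ii}(z_i^2-1).$$

The two inequalities yield, for nonrandom $w$,

$$\|w'z\|_{L^\alpha}\le C\|w\|,\qquad \|F(K)\|_{L^\alpha}\le C\|K\|_F,\qquad E|D(K)|^\beta\le C\sum_{i\ge1}|K_{ii}|^\beta.\tag{5.4}$$

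Hence $(z'Kz-\operatorname{tr}K)/n=O(\|K\|\eta)$ in $L^\beta$. We also use the following consequence of Hölder's inequality.

**(H)** A variable bounded in $L^r$, multiplied by a bounded variable that tends to zero in probability, tends to zero in $L^{r'}$ for every $r'<r$.

The first lemma uses the small-ball method of Koltchinskii and Mendelson (2015). See Tikhomirov (2016) for matrices with i.i.d. entries.

**Lemma 5.1.** *With probability at least $1-e^{-c_0n}$, the matrix $G$ and all inverses obtained by deleting at most two columns and any rows of $Z$ have norm at most $C$.*

**Proof of Lemma 5.1:** Deleting rows cannot decrease the least eigenvalue. By a union bound, it suffices to treat one fixed set of $n-2$ columns. To simplify notation we write $n$ for $n-2$.

Let $m=\lfloor(1-c)n/2\rfloor$ and $W=n^{-1}\sum_{j>m}z_jz_j'$. The Marčenko–Pastur law holds for independent standardized entries under Lindeberg's condition (Bai and Silverstein, 2010, Theorem 3.10), and one extra row does not affect it. So, for some $\tau>0$, the expected number of eigenvalues of $W$ below $\tau$ is $o(n)$. Changing one column changes this number by at most one. For fixed $t>0$, the bounded differences inequality shows that the corresponding eigenspace has dimension at most $t^2n$, outside an exponentially small event.

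Unit vectors $w$ at distance at least $t$ from this space satisfy $w'Ww\ge\tau t^2$. Condition on $W$, and let $\mathcal K$ be the set of the remaining unit vectors. The function $\ell(w)=m^{-1}\sum_{j\le m}\min(|w'z_j|,1)$ has mean at least some $\tau_1>0$, by (5.4) and the Paley–Zygmund inequality. With independent random signs,

$$E\sup_{w\in\mathcal K}\Big|w'\sum_{j\le m}\pm z_j\Big|\le2t\sqrt{mn}.$$

Symmetrization and contraction give $E\sup_{\mathcal K}|\ell-E\ell|\le Ct$. For small $t$, bounded differences then give $\inf_{\mathcal K}\ell\ge\tau_1/2$ outside an exponentially small event. Finally, $m^{-1}\sum_{j\le m}(w'z_j)^2\ge\ell(w)^2$. ∎

**A reduction.** Replace $x_{ij}$ by the standardization of $x_{ij}1\{|x_{ij}|\le e^{\sqrt n}\}+e^{-\sqrt n}N_{ij}$, with independent standard normal $N_{ij}$. Then (A2) holds with $2M$, and the entries change by $O(e^{-c_0\sqrt n})$ in $L^2$. The matrices in (5.10) below, which determine $\hat e$ and $\tilde e$, are polynomials of bounded degree in $z_j,G,G_j$. By Lemma 5.1, they change by $O_P(n^Ce^{-c_0\sqrt n})$. The same bound holds for $J$. It is therefore enough to treat the modified entries.

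For these entries all the inverses exist almost surely. Every fixed moment of their norms, and of $\|Z\|$, is $e^{O(\sqrt n)}$. Indeed, for $i\ge1$, $n/G_{ii}$ is the squared distance of row $i$ from the span of the other rows, so it stochastically dominates $\frac12e^{-2\sqrt n}\chi^2_{n-p}$. Also $G_{00}\le1+\|\bar x\|^2\sum_{i\ge1}G_{ii}$.

The exceptional event of Lemma 5.1 thus contributes $O(e^{-c_0n})$ to each expectation below. We omit these terms and treat the inverses as bounded by $C$. In particular,

$$\|G_jz_j\|^2\le Cnq_j,\qquad \|(G-G_j)a\|\le C|a'G_jz_j|/\sqrt n.\tag{5.5}$$

**Lemma 5.2.** *The following hold uniformly in $i\ge1$. The statements about $G$ also hold with one or two columns deleted.*

*a) $G_{ii}-g$, $\operatorname{tr}G/n-c_ng$, $q_j-c_ng$ and $\theta_j$ are $O(\eta)$ in $L^\beta$.*

*b) $E|Ga|_\alpha^\alpha\le C(|a|_\alpha^\alpha+\kappa)$.*

*c) If $0\le\tau\le C$ is random and $E\tau\le C\eta$, then $E[\tau(Ga)_i^2]\le C(a_i^2+1/n)\eta\log n$.*

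*d) $E(Ga)_i^2=g^2(a_i^2+Ea'Ga/n)+O\big((a_i^2+1/n)\eta\log n\big)$.*

**Proof of Lemma 5.2:** Let $\xi'$ be row $i$ of $Z$. Let $Z_*,G_*,a_*$ be the objects with that row deleted. Put $\Pi=I-Z_*'G_*Z_*/n$, a projection of rank $n-p$, and let $m=Z_*'G_*a_*/\sqrt n$ and $N=\xi'm$. Block inversion gives

$$G_{ii}^{-1}=\frac{\xi'\Pi\xi}n,\qquad (Ga)_i=G_{ii}\Big(a_i-\frac N{\sqrt n}\Big),\qquad a'Ga=\|m\|^2+G_{ii}\Big(a_i-\frac N{\sqrt n}\Big)^2.$$

The row $\xi$ is independent of $(\Pi,m)$, and $\|m\|\le C$. Applying (5.4) to $\xi$ proves b) and the first claim of a). The remaining claims of a) follow in turn by averaging, by (5.4) and by (5.2).

By (5.2) and (5.4) for $Z_*$, we have $E\sum_j|m_j|^\alpha\le C\kappa$. The Fuk–Nagaev inequality (Nagaev, 1979) gives

$$P(|N|>t\mid m)\le Ct^{-\alpha}\sum_j|m_j|^\alpha+2e^{-t^2/C}.$$

Hence $EN^21\{N^2>C\log n\}\le C\kappa$, and so $E\tau N^2\le C\eta\log n$. This proves c). For d), take $\tau=|G_{ii}^2-g^2|$ and use $EN=0$ and $EN^2=E\|m\|^2=Ea'Ga+O(a_i^2+1/n)$. ∎

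Let $B$ be the inverse with $z_1$ and $z_2$ deleted. For $j,l\in\{1,2\}$ put $q_{jl}=z_j'Bz_l/n$, and let

$$\theta^\circ=\frac1{1+q_{11}}-\frac1g,\qquad L=\frac{\sqrt n\,q_{12}}{\sqrt{1+q_{22}}}.$$

Given the other columns, $L$ is a linear form in $z_1$ whose coefficient vector has bounded norm. By (5.2),

$$q_1=q_{11}-\frac{L^2}n,\qquad \epsilon:=\theta_1-\theta^\circ=\frac{L^2}{n(1+q_1)(1+q_{11})}\in[0,1].\tag{5.6}$$

**Lemma 5.3.** *a) $\operatorname{Var}(\operatorname{tr}G/n)=o(1/n)$ and $E(E_1\theta_1)^2=o(1/n)$.*

*b) For nonrandom $K$, the variables $a'Gb$ and $a'GKGb$ differ from their means by $O(\eta)$ and $O(\|K\|\eta)$, respectively, in $L^\beta$.*

**Proof of Lemma 5.3:** a) We use the Efron–Stein inequality $\operatorname{Var}X\le\sum_jE(X-X_j)^2$, valid for any $X_j$ not depending on $z_j$.

The difference $\operatorname{tr}G_1-\operatorname{tr}G=(1-h_1)z_1'G_1^2z_1/n$ is bounded. It equals $\operatorname{tr}G_1^2/(ng)+o_P(1)$, and the leading term does not depend on $z_1$. This gives the first claim.

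The variable $nE_1\epsilon$ is also bounded. By (5.6) and (H), it equals

$$g^{-2}E_1L^2+o_P(1)=g^{-3}\operatorname{tr}B^2/n+o_P(1).$$

Neither the last leading term nor $E_1\theta^\circ$ depends on $z_2$. Hence $\operatorname{Var}(E_1\theta_1)=o(1/n)$. Moreover, $E\theta_1=0$ because $\sum_j\theta_j=0$.

b) By (5.2), (5.4) and (5.5), deleting a column changes the two variables by $O(1/n)$ and $O(\|K\|/n)$ in $L^\beta$. Apply the martingale inequality. ∎

**Lemma 5.4.** *Let $\Psi_j=E_j[\theta_jz_jz_j']$. Uniformly in $a,b$, and for $w\in\{a,G_ja\}$,*

$$E|w'(\Psi_j+J/g)G_jb|=o(\rho).\tag{5.7}$$

*Consequently, $\|g^{-1}EG-I-J\|=o(\rho)$.*

**Proof of Lemma 5.4:** Condition on $H=G_j$, drop the index $j$, and put $q=z'Hz/n$. Extend $\phi(t)=1/(1+t)$ from $[0,\infty)$ to a bounded function on $\mathbb R$ with two bounded derivatives. Let

$$\phi_*'=\phi'(\operatorname{tr}H/n),\qquad \tau_i=\eta+|H_{ii}-g|+|\operatorname{tr}H/n-c_ng|.$$

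For $i\ge1$, write $q=r+H_{ii}t+2x_iL_i/n$ with $t=x_i^2/n$. Here $r\ge0$ and the linear form $L_i$ do not involve $x_i$, and $E|r-c_ng|\le C\tau_i$. We claim that

$$\Big|\phi(r+H_{ii}t)-\phi(r)+\frac{t}{g(1+t)}\Big|\le C\min(t,1)\,(|r-c_ng|+|H_{ii}-g|).\tag{5.8}$$

This is immediate if $H_{ii}<g/2$. On the region $H_{ii}\ge g/2$, the expression inside the absolute value has partial derivatives in $r$ and $H_{ii}$ of order $\min(t,1)$. It vanishes at $(r,H_{ii})=(c_ng,g)$, which proves the claim.

*Diagonal entries.* We have $\Psi_{ii}-\Psi_{00}=E(x_i^2-1)\{\phi(q)-\phi(r)\}$. Removing $2x_iL_i/n$ from $q$ costs at most

$$CE(1+x_i^2)\min(|x_iL_i|/n,1)\le Cn^{-\min(\alpha-2,1)}\le C\bar\kappa^2.$$

After this removal, the summand $-1$ contributes $O(1/n)$. By (5.3) and (5.8),

$$\Psi_{ii}=\Psi_{00}-\nu_i/g+O(\kappa\tau_i+\bar\kappa^2).$$

*Entries $(0,i)$.* We have $\Psi_{0i}=Ex_i\{\phi(q)-\phi(r)\}$. The term $2x_iL_i/n$ contributes $2n^{-1}E[x_i^2L_i\phi'(\tilde q)]$ for an intermediate point $\tilde q$. Now $x_i^2L_i$ is bounded in $L^\beta$, and $\phi'(\tilde q)-\phi_*'\to0$ in probability, uniformly in $i$ and $H$. By (H), this contribution is $2n^{-1}(H_{i0}\phi_*'+o(1))$. As a vector indexed by $i$, it has norm $o(n^{-1/2})$. By (5.3) and (5.8), the rest of $\Psi_{0i}$ equals $-\gamma_i/g+O(\bar\kappa\tau_i/\sqrt n)$.

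*Entries $(i,l)$ with distinct $i,l\ge1$.* Write

$$q=r+Q_i+Q_l+2H_{il}x_ix_l/n,\qquad Q_i=(H_{ii}x_i^2+2x_iL_i)/n,$$

where now $r,L_i,L_l$ involve neither $x_i$ nor $x_l$. As above, the last summand of $q$ contributes $2n^{-1}H_{il}(\phi_*'+o(1))$ to $\Psi_{il}$. The matrix of these contributions has norm at most $C/n+o(\|H\|_F/n)=o(n^{-1/2})$. The rest of $\Psi_{il}$ is

$$Ex_ix_l\{\phi(r+Q_i+Q_l)-\phi(r+Q_i)-\phi(r+Q_l)+\phi(r)\}.$$

The expression in braces is bounded by $C\min(|Q_i|,1)\min(|Q_l|,1)$. Integrating first over $x_i,x_l$ and using (5.3) bounds the expectation by $C\bar\kappa^2/n$. The corresponding matrix has norm $O(\bar\kappa^2)$.

Altogether, $\Psi_j+J/g=(E_j\theta_j)I+W_1+W_2$ with $\|W_2\|=o(\rho)$. The only nonzero entries of $W_1$ are $O(\kappa\tau_i)$ at $(i,i)$ and $O(\bar\kappa\tau_i/\sqrt n)$ at $(0,i)$ and $(i,0)$. By Lemma 5.2c),

$$E|w'W_1G_jb|\le C\bar\kappa\sum_{i\ge1}E\,\tau_i\{w_i^2+(G_jb)_i^2+1/n\}\le C\bar\kappa\eta\log n.$$

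Together with (5.1) and Lemma 5.3a), this proves (5.7).

Finally, exchangeability and (5.2) give $I=E[z_1z_1'G]=g^{-1}EG_1+E\Psi_1G_1$. Hence $\|(I-J)g^{-1}EG_1-I\|=o(\rho)$. The last assertion follows because $\|J\|^2=o(\rho)$ and $\|EG-EG_1\|\le C/n$. ∎

The next lemma uses the stability argument for leave-one-out averages that goes back to Rogers and Wagner (1978).

**Lemma 5.5.** *Let $\bar q=n^{-1}\sum_jq_j$ and $|a|_\alpha^\alpha\le C\delta$. Then*

$$\bar q\approx\frac{\operatorname{tr}G}n,\qquad \frac1n\sum_j\theta_j(a'G_jz_j)^2\approx\frac1n\sum_ja'G_j\Psi_jG_ja.$$

**Proof of Lemma 5.5:** Suppose that each $X_j$ is the same function of $z_j$ and of the unordered remaining columns, and that $X^\circ$ does not depend on $z_2$. The operators $1-E_j$ are commuting orthogonal projections, so

$$E[(1-E_1)X_1\cdot(1-E_2)X_2]\le\|(1-E_1)(1-E_2)X_1\|_{L^2}^2\le E(X_1-X^\circ)^2.$$

Put $\lambda=n\rho$ and $\Lambda=\delta\lambda^{2-\beta}$. Since $\omega^\beta=\kappa\delta$, we have $\delta\lambda^{1-\beta}\le\omega$ and $\Lambda/n\le\omega\rho$. Therefore $n^{-1}\sum_j(X_j-E_jX_j)\approx0$ whenever

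$$EX_1^2+nE(X_1-X^\circ)^2\le C\Lambda+o(1).\tag{5.9}$$

For the first assertion, take $X_j=\min(q_j,\lambda)-c_ng$ and $X^\circ=\min(q_{11},\lambda)-c_ng$. By Lemma 5.2a), the truncation costs $C\kappa\lambda^{1-\beta}$ in $L^1$, and $EX_1^2\le C\kappa\lambda^{2-\beta}$. By (5.6), $|X_1-X^\circ|\le\min(L^2/n,\lambda)$, so $nE(X_1-X^\circ)^2\le C\kappa\lambda^{2-\beta}$. It remains to note that $E_jq_j=\operatorname{tr}G/n+O(1/n)$.

For the second assertion, let $\chi(t)=\min(t^2,\lambda)$, $U=a'G_1z_1$ and $X_1=\theta_1\chi(U)$. By (5.4) and Lemma 5.2b), $U^2=Y+D$, where $Y$ is bounded in $L^\alpha$ and $E|D|^\beta\le C\delta$. The truncation therefore costs $C(\lambda^{1-\alpha}+\delta\lambda^{1-\beta})\le o(\rho)+C\omega$ in $L^1$. By (H), $EX_1^2\le o(1)+C\Lambda$.

Put $w=Ba$, $U^\circ=w'z_1$ and $X^\circ=\theta^\circ\chi(U^\circ)$. Then

$$\Delta:=U-U^\circ=-\frac{(w'z_2)q_{12}}{1+q_{22}},\qquad n\Delta^2\le(w'z_2)^2L^2.$$

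Since $|\sqrt{\chi(U)}-\sqrt{\chi(U^\circ)}|\le\sqrt{\chi(\Delta)}$,

$$(X_1-X^\circ)^2\le C\{\epsilon^2\chi(U^\circ)^2+\chi(\Delta)^2+(\theta^\circ)^2\chi(U^\circ)\Delta^2\}.$$

We bound $n$ times the expectation of each term.

*First term.* We have $\epsilon\le\min\{1,q_{12}^2/(1+q_{11})\}$, and so $E_2\epsilon^2\le E_2\epsilon^\beta\le Cn^{-\beta}$. The contribution is at most $C\kappa E\chi(U^\circ)^2\le C\kappa(1+\Lambda)$.

*Second term.* The contribution is at most $n\lambda^{2-\beta}E|\Delta|^\alpha\le C\kappa\lambda^{2-\beta}\le C\Lambda$.

*Third term.* Since $\chi(t)\le\lambda^{2-\beta}|t|^{\alpha-2}$, Hölder's inequality gives

$$E_1[\chi(U^\circ)(\ell'z_1)^2]\le C\lambda^{2-\beta}\|\ell\|^2\tag{$*$}$$

for every vector $\ell$ independent of $z_1$. Let $\mathcal A=\{\max_i|x_{i2}|>\sqrt n\}$. Take a union bound over $i$ and separate $w_ix_{i2}$ from $w'z_2$. This gives $E_2[(w'z_2)^21_{\mathcal A}]\le C\kappa$. By $(*)$, the event $\mathcal A$ contributes at most $C\kappa\lambda^{2-\beta}$.

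Outside $\mathcal A$, use $n\Delta^2\le(z_2'wm'z_2)^2/n$ with $m=Bz_1$. There each $x_{i2}^2$ equals $\min(x_{i2}^2,n)$, which has mean at most one and variance at most $Cn\kappa$. Separating the diagonal of the quadratic form gives

$$E_2[n\Delta^21_{\mathcal A^c}]\le C\|z_1\|^2/n+C\kappa\sum_iw_i^2m_i^2.$$

By $(*)$, the last sum contributes at most $C\kappa\lambda^{2-\beta}$. For the other summand, note that

$$\chi(U^\circ)z_{i1}^2\le2(U^\circ-w_iz_{i1})^2z_{i1}^2+2\lambda^{2-\beta}|w_i|^{\alpha-2}|z_{i1}|^\alpha.$$

The first product on the right is bounded in $L^\beta$, by independence. Jensen's inequality gives $n^{-1}\sum_i|w_i|^{\alpha-2}\le C\kappa$. By (H), it follows that

$$E[(\theta^\circ)^2\chi(U^\circ)\|z_1\|^2/n]\le o(1)+C\kappa\lambda^{2-\beta}.$$

This proves (5.9). ∎

Consider the orthonormal vectors $a_1=((1+s)^{-1/2},-v')'$ and $a_2=(0,u')'$, and put $\mathbf a=(a_1,a_2)$. Define

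$$\hat\Gamma=g^{-1}\mathbf a'G\mathbf a,\qquad \tilde\Gamma=\mathbf a'\Omega\,\mathbf a,\qquad \Omega=\frac1g\Big\{(1+\bar q-c_ng)G+\frac1n\sum_j\theta_jG_jz_jz_j'G_j\Big\}.\tag{5.10}$$

**Lemma 5.6.** *Entrywise, $\tilde\Gamma\approx\hat\Gamma-\mathbf a'J\mathbf a\approx I_2+\hat\Gamma-E\hat\Gamma$.*

**Proof of Lemma 5.6:** Let $a$ be one of $a_1,a_2,a_1+a_2$. By (A3), $|a|_\alpha^\alpha\le C\delta$. By Lemmas 5.3b) and 5.4, $a'Gb=g\,a'b+O(\eta)$ in $L^1$ for every $b$.

Lemmas 5.3a), 5.4 and 5.5 give $\bar q\approx c_ng+g\operatorname{tr}J/n$. Hence

$$(\bar q-c_ng)\,a'Ga\approx g^2\|a\|^2\operatorname{tr}J/n.\tag{5.11}$$

Next,

$$a'GJGa=\sum_{i\ge1}\nu_i(Ga)_i^2+2(Ga)_0\sum_{i\ge1}\gamma_i(Ga)_i.$$

Apply Lemma 5.2d) to the first sum, and the estimate for $a'Gb$ to each factor of the second term. This gives

$$Ea'GJGa=g^2a'Ja+g^3\|a\|^2\operatorname{tr}J/n+O(\bar\kappa\eta\log n).$$

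By Lemma 5.5, (5.7), and Lemma 5.3b) together with the deletion bound in its proof,

$$\frac1n\sum_j\theta_j(a'G_jz_j)^2\approx-g^{-1}Ea'GJGa\approx-g\,a'Ja-g^2\|a\|^2\operatorname{tr}J/n.\tag{5.12}$$

The trace terms in (5.11) and (5.12) cancel, so $a'\Omega a\approx g^{-1}a'Ga-a'Ja$. Polarization gives the first relation of the lemma. The second follows from Lemma 5.4. ∎

The last lemma follows the martingale scheme of Bai, Miao and Pan (2007), with the diagonal of each quadratic form estimated in $L^\beta$.

**Lemma 5.7.** *It holds that $E\|\hat\Gamma-E\hat\Gamma\|\le C\rho$. If $\sqrt n\,\omega\to0$ and $1/(1+s)\to\zeta$, then the entries $(1,2)$, $(2,2)$ and $(1,1)$ of $\sqrt n(\hat\Gamma-E\hat\Gamma)$ converge jointly to independent centered normal variables. Their variances are $1/(1-c)$, $2/(1-c)$ and $2/(1-c)-2\zeta^2$.*

**Proof of Lemma 5.7:** Fix a symmetric $2\times2$ matrix $T$. Let $K_j=G_j\mathbf aT\mathbf a'G_j$, $\mathcal F_j=\sigma(z_1,\dots,z_j)$ and $\bar K_j=E[K_j\mid\mathcal F_{j-1}]$. Write $F_j,D_j$ for the forms $F,D$ evaluated at $z_j$.

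By (5.2), the $j$th martingale difference of $\operatorname{tr}T\hat\Gamma$ is obtained by applying $E[\cdot\mid\mathcal F_j]-E[\cdot\mid\mathcal F_{j-1}]$ to

$$-\frac1{ng}\big\{(g^{-1}+\theta_j)(\operatorname{tr}K_j+F_j(K_j))+(1-h_j)D_j(K_j)\big\}.$$

Lemma 5.2b) gives $E\sum_{i\ge1}|(K_j)_{ii}|^\beta\le C\delta$. The terms with $D_j$ therefore sum to $O(n^{-1}(n\delta)^{1/\beta})=O(\omega)$ in $L^\beta$. By (H), the terms with $\theta_j$ sum to $o(n^{-1/2})$ in $L^2$. Thus

$$\operatorname{tr}T(\hat\Gamma-E\hat\Gamma)\approx-\frac1{ng^2}\sum_jF_j(\bar K_j).\tag{5.13}$$

The summands $F_j(\bar K_j)$ are martingale differences bounded in $L^\alpha$. This gives the first assertion, and also Lyapunov's condition.

Their conditional variances are $2\operatorname{tr}\bar K_j^2-2\sum_{i\ge0}(\bar K_j)_{ii}^2$. If $\sqrt n\,\omega\to0$, then $\delta\to0$, so the terms with $i\ge1$ vanish in $L^1$. Moreover, $(\bar K_j)_{00}=g^2\zeta T_{11}+o(1)$ in $L^1$.

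To evaluate $\operatorname{tr}\bar K_j^2$, let $\check G_j$ be $G_j$ with $z_{j+1},\dots,z_n$ resampled. Consider the identity

$$a'\check G_jb=\frac1n\sum_{l\ne j}(a'G_jz_l)(z_l'\check G_jb).$$

Use (5.2) to remove $z_l$ from the inverses that contain it. There are two such inverses if $l<j$ and one if $l>j$. Each removal produces a bounded factor $g^{-1}+o_P(1)$. Take expectations using (H), and restore $z_l$ using (5.5). With $t=j/n$, this gives

$$g\,a'b=\{tg^{-2}+(1-t)g^{-1}\}\,Ea'G_j\check G_jb+o(1).$$

The proof of Lemma 5.3b) also shows that $a'G_j\check G_jb$ is within $O(\eta)$ of its mean in $L^\beta$. Hence, in $L^1$ and uniformly in $j$,

$$a'G_j\check G_jb=\frac{g^2a'b}{1-ct}+o(1).$$

The matrices $G_j$ and $\check G_j$ are i.i.d. given $\mathcal F_{j-1}$. It follows that $\operatorname{tr}\bar K_j^2=g^4(1-ct)^{-2}\operatorname{tr}T^2+o(1)$ in $L^1$.

Since $\int_0^1(1-ct)^{-2}dt=1/(1-c)$, the martingale central limit theorem applies to $\sqrt n$ times (5.13), with limiting variance

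$$\frac{2\operatorname{tr}T^2}{1-c}-2\zeta^2T_{11}^2.$$

The Cramér–Wold device completes the proof. ∎

**Proof of Theorems 2.1a), 2.2a) and 3.1:** Let $S_x$ be the sample covariance matrix of the $x_j$. Block inversion gives

$$Gz_j=\begin{pmatrix}1-\bar x'S_x^{-1}(x_j-\bar x)\\ S_x^{-1}(x_j-\bar x)\end{pmatrix}.$$

Hence $a_1'Gz_j=(1,R)f_j/\sqrt{1+s}$ and $a_2'Gz_j=(0,\sqrt V)f_j$. By (5.2), $\Omega=(ng)^{-1}\sum_j\pi_jGz_jz_j'G$. Substitution in (2.1) yields $\tilde e=\Phi(\tilde\Gamma)$, where

$$\Phi(\Gamma)=\Big(-\frac{\Gamma_{12}}{\Gamma_{22}},\ \frac1{\Gamma_{22}}-1,\ \Gamma_{11}-\frac{\Gamma_{12}^2}{\Gamma_{22}}-1\Big)'.$$

In the same way, $\hat e=\Phi(\hat\Gamma)+O_P(1/n)$. For small symmetric $W$,

$$\Phi(I_2+W)=(-W_{12},-W_{22},W_{11})'+O(\|W\|^2).$$

Lemmas 5.6 and 5.7 now give Theorem 2.1a). They also give Theorem 2.2a), after passing to subsequences along which $1/(1+s)$ converges. Theorem 3.1 follows from $\hat\Gamma-\tilde\Gamma\approx\mathbf a'J\mathbf a$ and $(\rho+\bar\kappa)^2=o(\rho)$. ∎

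**Proof of Theorems 2.1b) and 2.2b):** We use two-point comparisons of the kind familiar from heavy-tailed mean estimation (Devroye et al., 2016).

Let $w_1,w_2$ have entries $k^{-1/2}$ on two disjoint blocks of $k$ coordinates, and zeros elsewhere. Choose an invertible $A_0$ with $A_0(w_1+w_2)=\mathbf 1$, and put $\mu=A_0(w_1-w_2)$. Let $A=A_0H$, where $H$ is symmetric and invertible, $Hw_1=\sigma w_1$, $Hw_2=w_2$ and $\sigma^2\in[1,2]$. Then

$$R=\frac{1-\sigma^2}{1+\sigma^2},\qquad V=\frac{\sigma^2}{1+\sigma^2},\qquad s=\frac4{1+\sigma^2}.\tag{5.14}$$

The vectors $u,v$ lie in the unit ball of $\operatorname{span}(w_1,w_2)$, so (A3) holds. The span of $\Sigma^{-1}\mathbf 1$ and $\Sigma^{-1}\mu$ does not depend on $H$, and so neither does the set of frontier portfolios.

Let $P_0$ be the law of the sample for $H=I$ and Gaussian factors. We compare it with two alternatives.

In the first, the factors are Gaussian, $H=I+(\sigma-1)w_1w_1'$ and $\sigma^2=1+n^{-1/2}$. The Kullback–Leibler divergence from $P_0$ is $\frac n2(\sigma^2-1-\log\sigma^2)\le1/4$. By Pinsker's inequality, the total variation distance is below $1/2$.

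For the second, fix $t\in(0,1/2]$ and put $\varepsilon=t/(nk)$. Let $\xi$ be standard normal with probability $1-\varepsilon$, and let it equal each of $\pm\varepsilon^{-1/\alpha}$ with probability $\varepsilon/2$. Then $E|\xi|^\alpha\le4$ and

$$\sigma^2:=E\xi^2=1+(1+o(1))\,t^{1-2/\alpha}\omega.$$

Give the factors of the first block the law of $\xi/\sigma$, keep the others Gaussian, and let $H$ multiply the first block by $\sigma$. The resulting law $P_1$ is within total variation distance $nk\varepsilon=t$ of $P_0$.

Take $t=1/2$. By (5.14), one of the two alternatives moves all three parameters by at least $c_0\rho$. For any estimator, the probabilities of an error of at least half this gap, under $P_0$ and under that alternative, sum to at least $1/2$. This proves Theorem 2.1b).

For Theorem 2.2b), suppose that $\sqrt n\,\omega$ is bounded away from zero along a subsequence and that such an estimator $\check V$ exists. Then $P_0(\check V\le1/2)\to1/2$. By (5.14), along the subsequence,

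$$\limsup P_1(\check V\le1/2)\le1/2-c_0t^{1-2/\alpha},$$

with $c_0$ independent of $t$. The two probabilities differ by at most $t$, which is a contradiction for small $t$. ∎

**Proof of Corollary 3.1:** a) The upper bound follows from Theorems 2.1a) and 3.1 and $\|J\|\le C\bar\kappa$. The order $\rho$ is attained by Theorem 2.1b). Along a subsequence with $\kappa/\rho\to\infty$, give all factors the law of $\xi/\sigma$ above, with $\varepsilon=n^{-\beta}$. Then $\nu_i\ge c_0\kappa$, and Theorem 3.1 gives $\hat e_2\le-c_0\kappa/2$ with probability tending to one.

b) All $\nu_i$ have a common value $\nu$. By Theorems 2.2a) and 3.1,

$$\sqrt n(\hat e_2+\nu)\xrightarrow{d}\mathcal N(0,2/(1-c)).$$

With $\psi(y)=y^4/(1+y^2)$,

$$\sqrt n\,\nu=\int_0^\infty\psi'(y)\,n^{3/2}P(|x|>y\sqrt n)\,dy.$$

If $t^3P(|x|>t)\to K$, dominated convergence gives the limit $K\int_0^\infty\psi'(y)y^{-3}dy=3\pi K/2$. Conversely, $\nu\ge\frac n2P(|x|>\sqrt n)$, so $\sqrt n\,\nu\to0$ forces $t^3P(|x|>t)\to0$.

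c) The standardized $t_3$ density is $2/\{\pi(1+x^2)^2\}$. Hence $K=4/(3\pi)$, $\sqrt n\,\nu\to2$ and $\gamma=0$. Apply Theorems 2.2a) and 3.1 with $u'v=0$ and $\|v\|^2=s/(1+s)$. ∎
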